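# Sharp Limits for Smooth Reformulations of the KKT System: Number of Roots and Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Moraru's lifting by power functions turns the Karush-Kuhn-Tucker (KKT) conditions for $m$ inequality constraints into a smooth system with one root per KKT point. We determine how smooth and how stable such a system can be. We allow any number of auxiliary variables. We require that the system be built from first-order data, have locally bounded roots, and have a Jacobian of full column rank under strict complementarity. The lower bounds are proved on strictly convex quadratic programs with constraints $x\ge0$.

A real-analytic reformulation has at least $2^m$ roots for an open set of data, and a polynomial one generically has at least $4^m$ complex roots. Now suppose that an error bound with Hölder exponent $\alpha$ holds in all unknowns, locally uniformly in the linear term of the objective. If the system is $C^\infty$, or if it is $C^{2,1}$ and $\alpha>1/3$, every strictly complementary instance has at least $2^m$ roots. A square $C^{k-1,1}$ system with one root has $\alpha\le1/k$, so Moraru's functions are optimal among square systems. With one more equation than unknowns, we obtain one root and $\alpha=1/3$ for every finite order of smoothness. All these bounds are attained.

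**Keywords:** nonlinear programming, KKT conditions, lifting, squared variables, Hölder error bound, lower bound.

## 1 Introduction

This paper concerns equations that encode the optimality conditions of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m, \tag{1}$$

with $f,g_i\in C^2(\mathbb R^n)$. Put $G=(g_1,\dots,g_m)^T$ and $L(x,\lambda)=f(x)-\lambda^TG(x)$. The KKT system is

$$\nabla_xL(x,\lambda)=0,\qquad g_i(x)\ge0,\quad\lambda_i\ge0,\quad\lambda_ig_i(x)=0,\quad i=1,\dots,m. \tag{2}$$

We refer to the usual conditions at a solution $(x^*,\lambda^*)$ of (2).

**Assumption A1.** The gradients of the active constraints are linearly independent.

**Assumption A2.** Complementarity is strict: $g_i(x^*)+\lambda_i^*>0$ for every $i$.

**Assumption A3.** The matrix $\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on the subspace orthogonal to the active gradients.

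Three ways of removing the inequalities from (2) by smooth formulas are in common use.

- *Differentiable complementarity functions* [2–4]. Their Jacobians are singular when A2 fails [3,4], which excludes a Lipschitz error bound at an isolated solution of that kind.
- *Squared variables.* These are polynomial, but the free signs multiply the roots. Ding and Wright [5] list this among the objections to them. For complementarity problems with $m$ pairs, Hieu et al. [6] bound the multiplication factor from above by $2^m$.
- *Liftings* $g_i(x)=u(y_i)$, $\lambda_i=v(y_i)$. The piecewise linear version is due to Kojima [7], and smooth versions appear in [8,9].

Moraru [1] applies Newton's method to the lifted system

$$\nabla_xL(x,\lambda)=0,\qquad u(y_i)=g_i(x),\quad v(y_i)=\lambda_i,\quad i=1,\dots,m, \tag{3}$$

and proves that its Jacobian is nonsingular under A1–A3. His main examples include

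$$u(y)=\max(0,y)^k,\qquad v(y)=\max(0,-y)^k, \tag{4}$$

and his experiments use $k=3$.

With (4), each KKT point gives exactly one root. However, the system has only finite smoothness. Near a point where A2 fails, a residual $\varepsilon$ locates the root only to within $O(\varepsilon^{1/k})$. Such exponents govern stopping tests and enter the local analysis of Levenberg-Marquardt methods [10,11]. We ask whether any reformulation, of the form (3) or not, can keep a single root and do better.

Section 2 defines the admissible reformulations and the error bound. Among those with one root, the best exponent is as follows.

| Smoothness | Square systems | Any number of equations |
|---|---|---|
| $C^{k-1,1}$, $k\ge3$ | $1/k$ | $1/3$ |
| $C^\infty$ | no positive exponent | no positive exponent |
| real-analytic | no such system | no such system |

Going beyond the last column forces at least $2^m$ roots on some instances. Thus the root count of squared variables is optimal among admissible analytic systems. We know of no earlier lower bounds of this kind for reformulations with arbitrary auxiliary variables.

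The tools come from real geometry. The pairing of half-branches of a real curve is classical [12]. The sign changes in the proof of Theorem 2 are borrowed from the theory of fans. For polynomial maps, the underlying divisibility by powers of two is familiar from that theory and from algebraically constructible functions [13,14]. The idea that an error bound restricts the zero set of a $C^\infty$ map goes back at least to Thom [15].

Sections 3 and 4 count roots, and Section 5 treats square systems. Section 6 gives the matching examples, including the new construction. Section 7 concludes.

We write $t_+=\max(0,t)$ and $t_-=\max(0,-t)$, componentwise for vectors. Norms are Euclidean, and $|S|$ is the cardinality of a set $S$. A map is $C^{k-1,1}$ if its derivatives of order $k-1$ are locally Lipschitz.

## 2 Smooth Reformulations of the Karush-Kuhn-Tucker System

A *reformulation* is a system

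$$\Phi\bigl(x,\nabla f(x),G(x),G'(x),w\bigr)=0,$$

where $\Phi$ is a fixed $C^1$ map. The vector $w$ contains all additional unknowns, including any multipliers. The equations may couple the constraints in any way. The reformulation is *square* if it has as many equations as unknowns. Its smoothness means that of $\Phi$.

We test it only on problems with $n=m$ of the form

$$\text{minimize } \tfrac12x^TMx-q^Tx\quad\text{subject to}\quad x\ge0, \tag{5}$$

where $M$ is diagonal and positive definite. The solution is $x^*=M^{-1}q_+$, with multiplier $\lambda^*=q_-$. Assumptions A1 and A3 always hold. Assumption A2 holds exactly when no $q_i$ vanishes.

Since $G(x)=x$, the system takes the form

$$F(q,z):=\varphi(x,Mx-q,w)=0,\qquad z=(x,w)\in\mathbb R^N,$$

where $\varphi$ does not depend on $M$ or $q$. Let $Z(q)$ be its set of roots. Each of the following properties is understood to hold for every fixed $M$.

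**R1 (equivalence).** The set $Z(q)$ is nonempty, and $x=x^*$ at each root. The roots stay bounded when $q$ stays bounded.

**R2 (regularity).** If no $q_i$ vanishes, then $F_z$ has full column rank at each root.

**R3 (error bound with exponent $\alpha\in(0,1]$).** On each bounded set of pairs $(q,z)$ there is a constant $C$ such that

$$\operatorname{dist}(z,Z(q))\le C\|F(q,z)\|^\alpha .$$

Property R2 is the conclusion of [1, Theorem 1]. Property R3 measures all unknowns, and its constant is uniform as $q$ crosses the hyperplanes where A2 fails.

**Remark 1.** The roots are the points $(x^*,w)$ with $\varphi(x^*,\lambda^*,w)=0$. The same pair $(x^*,\lambda^*)$ arises from $M=I$ and $q=x^*-\lambda^*$. It therefore suffices to count roots for $M=I$. The count then applies above each KKT point of any objective with constraints $x\ge0$.

**Lemma 1.** *Assume R1–R3.*

*(a) If $\bar z\in Z(\bar q)$, then $\operatorname{dist}(\bar z,Z(q))=O(\|q-\bar q\|^\alpha)$ as $q\to\bar q$.*

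*(b) On each open orthant, $|Z(q)|$ is finite and constant. On the boundary of that orthant it is at most this constant.*

**Proof.** Part (a) follows from R3, because $F(q,\bar z)=O(\|q-\bar q\|)$.

Let $\bar q$ lie in an open orthant. The set $Z(\bar q)$ is compact by R1 and discrete by R2, hence finite. By R2 and continuity of $F_z$, its points have disjoint balls around them on which $F(q,\cdot)$ is injective for all $q$ near $\bar q$. By (a), each ball contains a root for such $q$. By R1 and continuity, there are no roots outside these balls when $q$ is close enough to $\bar q$. So the count is locally constant, and hence constant on the orthant. The assertion about boundary points follows from (a). ■

## 3 Error bounds and the number of roots

**Theorem 1.** *Let a reformulation satisfy R1–R3. Suppose that either*

*(i) it is $C^\infty$, or*

*(ii) it is $C^{2,1}$ and $\alpha>1/3$.*

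*Then it has at least $2^m$ roots for every problem (5) that satisfies A2.*

We show that each root splits in two when a zero component of $q$ is perturbed. Take $M=I$, a vector $\bar q$ with $\bar q_i=0$, and $\bar z\in Z(\bar q)$. With $e_i$ the $i$th unit vector, put

$$H(s,z)=F(\bar q+se_i,\bar z+z),\qquad Y(s)=\{z:H(s,z)=0\}.$$

Let $\ell(z)$ be the $x_i$-component of $z$. By Lemma 1, the origin is isolated in $Y(0)$. For $(s,z)$ near the origin we also have

$$\ell=s_+\ \text{ on }Y(s),\qquad \operatorname{dist}(z,Y(s))\le C\|H(s,z)\|^\alpha,\qquad \operatorname{dist}(0,Y(s))\le C|s|^\alpha. \tag{6}$$

We use the real Nullstellensatz for formal power series [16], [17, Chapter IV]. An *arc* is a tuple of real formal series in one variable with zero constant terms. The theorem says the following. If $h\in\mathbb R[[X_1,\dots,X_p]]$ vanishes on every arc on which an ideal $\mathcal I$ vanishes, then $h^{2l}+\sum_ja_j^2\in\mathcal I$ for some $l\ge1$ and finitely many series $a_j$.

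**Lemma 2.** *Under the hypotheses of Theorem 1, for all small $s\ne0$ the set $Y(s)$ contains two distinct points that tend to $0$ as $s\to0$.*

**Proof.** Fix the sign $\delta\in\{1,-1\}$ of $s$.

*Case (i).* Let $\mathcal I\subset\mathbb R[[\tau,z]]$ be generated by the Taylor series of the components of $H(\delta\tau^2,z)$. Suppose that $\tau$ vanishes on every arc on which $\mathcal I$ vanishes. Then $\tau^{2l}+\sum_j a_j^2$ is a combination of these generators.

Truncate the $a_j$ and the coefficients of this combination at degree $K$. Taylor's theorem gives

$$\tau^{2l}\le C_K\|(\tau,z)\|^K$$

at all small zeros of $H(\delta\tau^2,z)$. By (6), every small $\tau$ has such a zero with $\|(\tau,z)\|=O(|\tau|^\alpha)$. Taking $\alpha K>2l$ gives a contradiction.

Thus $\mathcal I$ vanishes on an arc with $\tau(t)\ne0$. After a real formal change of parameter, we obtain an arc

$$s=\delta t^d,\qquad z=\hat z(t),\qquad d\ge1,$$

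on which the Taylor series of $H$ vanishes. Among all arcs of this form with this property, choose one with least $d$.

Let $z_K$ be the truncation of $\hat z$ at degree $K$. Then $H(\delta t^d,z_K(t))=O(|t|^K)$. By (6), for small $t$ of either sign there is a root

$$z(t)\in Y(\delta t^d),\qquad z(t)=z_K(t)+O(|t|^{\alpha K}). \tag{7}$$

If $\alpha K>d$, the polynomial $\ell(z_K(t))$ equals $(\delta t^d)_++o(|t|^d)$. For odd $d$, its coefficient of $t^d$ would have to be both $0$ and $\delta$. Hence $d$ is even.

The series $\hat z$ must contain an odd power. Otherwise we could replace $t^2$ by $t$ and reduce $d$. Let $\nu$ be its least odd exponent, and take $\alpha K>\nu$. By (7), $\|z(t)-z(-t)\|\ge c|t|^\nu$ for some $c>0$ and all small $t$. Both points belong to $Y(\delta t^d)$, as required.

*Case (ii).* Write $\xi=(s,z)$ and

$$H(\xi)=A\xi+Q(\xi)+O(\|\xi\|^3),\qquad A\xi=sb+Jz,$$

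where $Q$ is homogeneous quadratic. By (6) there are zeros $\xi_j=(s_j,z_j)\to0$ with $s_j$ of sign $\delta$. Pass to a subsequence on which $\xi_j/\|\xi_j\|\to p=(p_0,p')$. Dividing $H(\xi_j)=0$ by $\|\xi_j\|$ and by $\|\xi_j\|^2$ gives

$$Ap=0,\qquad A\xi_j/\|\xi_j\|^2\to-Q(p). \tag{8}$$

The range of $A$ is closed, so $Ah=-Q(p)$ for some $h=(h_0,h')$. For any such $h$ we have $H(tp+t^2h)=O(|t|^3)$. Since $3\alpha>1$, there are roots

$$z(t)\in Y(tp_0+t^2h_0),\qquad z(t)=tp'+o(|t|). \tag{9}$$

In particular $(p_0,h_0)\ne(0,0)$, because the origin is isolated in $Y(0)$.

We claim that $b\notin\operatorname{range}J$. Suppose otherwise, and carry out the construction with $\delta=1$. We can then choose $h_0=0$, so $p_0>0$. From $\ell(z_j)=s_j$ we get $\ell(p')=p_0$. Now (9) gives $\ell(z(t))<0$ for small $t<0$, contrary to (6). This proves the claim.

Return to either sign $\delta$. The claim and $Ap=0$ give $p_0=0$. Hence $p'\ne0$ and $h_0\ne0$. Apply to (8) a linear functional that vanishes on the range of $J$ and equals $1$ at $b$. We obtain $s_j/\|\xi_j\|^2\to h_0$, so $h_0$ has sign $\delta$. By (9), $z(t)$ and $z(-t)$ are distinct points of $Y(t^2h_0)$. ■

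**Proof of Theorem 1.** Take $M=I$ and fix an open orthant. Start from $q=0$, where there is at least one root. For $i=1,\dots,m$ in turn, replace $q_i=0$ by a sufficiently small number of the sign prescribed by the orthant.

At each stage the roots are finite in number by Lemma 1, so Lemma 2 at least doubles their number. We reach a point of the orthant with at least $2^m$ roots. Lemma 1(b) and Remark 1 complete the proof. ■

## 4 Analytic and polynomial reformulations

An analytic system need not satisfy R3, because some of its roots may disappear as $q$ varies. The next theorem assumes no error bound.

**Theorem 2.** *Let a real-analytic reformulation satisfy R1 and R2, and take $M=I$.*

*(a) Each open orthant contains an open set, with the origin in its closure, on which $|Z(q)|\ge2^m$.*

*(b) If the reformulation is polynomial, then $F(q,\cdot)$ has at least $4^m$ isolated complex roots for every $q$ outside a proper algebraic subset of $\mathbb C^m$.*

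We use two results from [18, Theorems 0.1 and 4.4].

- A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension.
- Let an analytic function on a compact manifold vanish identically on no component. Then the manifold is covered by the images of finitely many analytic maps from boxes of the same dimension, centered at $0$, on each of which the function becomes a monomial times a nonvanishing factor.

By compactness, the boxes in the second statement can be chosen as small as needed.

**Proof.** (a) Fix an open orthant $\mathcal O$. Let $D$ be the diagonal matrix with entries $0$ and $1$ for which $q_+=Dq$ on $\mathcal O$. For a real vector $q$ with no zero component,

$$q_+=Dq\quad\Longleftrightarrow\quad q\in\mathcal O. \tag{10}$$

Let $X$ be the closure of

$$\{(q,z):F(q,z)=0,\ q\in\mathcal O,\ |q_i|<1\text{ for all }i\}.$$

This set is subanalytic, and it is compact by R1. Its dimension is $m$, because the fibers over $\mathcal O$ are nonempty and, by R2, finite. Both $F=0$ and $x=Dq$ hold on $X$.

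Apply the first cited result to $X$. Discard the components on which $q_1\cdots q_m$ vanishes identically, and apply the second result to this product. Locally, each factor of a monomial times a unit has the same form. We obtain finitely many analytic maps $t\mapsto(q(t),z(t))\in X$, each in at most $m$ variables, with

$$q_i(t)=E_i(t)\prod_jt_j^{A_{ij}}.$$

Here the $A_{ij}$ are nonnegative integers, and $|E_i|$ is bounded above and away from zero. The images of the maps $q(t)$ cover $\mathcal O\cap(-1,1)^m$.

If $A$ has rank less than $m$, choose $c\ne0$ with $c^TA=0$. Then $\sum_ic_i\log|q_i(t)|$ is bounded wherever $q(t)\in\mathcal O$. Finitely many slabs cannot cover $(-\infty,0)^m$. So for one of the maps, $A$ is square and nonsingular. Near $t=0$, make the analytic change of coordinates

$$t_j\longmapsto t_j\prod_i|E_i(t)|^{(A^{-1})_{ji}}.$$

In the new coordinates, $q_i(t)=\pm\prod_jt_j^{A_{ij}}$. In particular $q(0)=0$.

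Expand $(q(t),z(t))=\sum_\nu c_\nu t^\nu$. Let $\Gamma\subset\mathbb Z^m$ be the group generated by the exponents $\nu$ with $c_\nu\ne0$. It contains the rows of $A$, so it has rank $m$. There are therefore exactly $2^m$ homomorphisms $\chi:\Gamma\to\{1,-1\}$. They define $2^m$ distinct real convergent series

$$(q_\chi(t),z_\chi(t))=\sum_\nu\chi(\nu)c_\nu t^\nu .$$

The unit circle is a divisible group, so each $\chi$ extends to a homomorphism from $\mathbb Z^m$ to the circle. Thus $\chi(\nu)=\zeta^\nu$ for some $\zeta\in\mathbb C^m$ with all $|\zeta_j|=1$. The new series is obtained by the substitution $t_j\mapsto\zeta_jt_j$. It therefore still satisfies the power series identities $F=0$ and $x=Dq$.

Let $t$ be small and real, with no zero component. By R1 and (10), every $q_\chi(t)$ lies in $\mathcal O$. Its components agree with those of $q(t)$ up to sign, so $q_\chi(t)=q(t)$.

Consequently the series $z_\chi$ are distinct, and all their values lie in $Z(q(t))$. These values are pairwise distinct on an open dense set of small $t$. Since $A$ is nonsingular, $t\mapsto q(t)$ is a local diffeomorphism off the coordinate hyperplanes. This proves (a).

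(b) For each $D$, consider those $q\in\mathbb C^m$ for which at least $2^m$ complex points $z$ satisfy

$$F(q,z)=0,\qquad x=Dq,\qquad\operatorname{rank}F_z(q,z)=N.$$

These $q$ form a constructible set, by Chevalley's theorem that projections of constructible sets are constructible. By (a), the set contains a nonempty open subset of $\mathbb R^m$ and is Zariski dense. It therefore contains a nonempty Zariski open set.

Intersect these open sets over the $2^m$ choices of $D$, and remove the coordinate hyperplanes. Different $D$ now give different $x$. We obtain at least $4^m$ roots, all isolated by the rank condition. ■

**Remark 2.** By Bézout's inequality, the degrees of the equations in a square polynomial reformulation satisfying R1 and R2 have product at least $4^m$.

## 5 Square systems with one root

The classical Newton method needs a square system. For such systems we can determine the price of each order of smoothness.

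**Theorem 3.** *Let $k\ge2$ be an integer. Suppose that a square $C^{k-1,1}$ reformulation satisfies R1–R3 and has exactly one root for every problem (5) satisfying A2. Then $\alpha\le1/k$.*

We use the branch lemma [12, Lemma 3.3]. Near a nonisolated point, a real algebraic curve is a finite union of branches that meet only at that point. Each branch has an injective analytic parametrization by an open interval around $0$.

**Proof.** Suppose that $\alpha k>1$.

*Step 1: reduction to one complementary pair.* Take $M=\operatorname{diag}(\mu,1,\dots,1)$ and $q=(s,1,\dots,1)$. Put $\omega=(x_2,\dots,x_m,w)$ and

$$\psi(a,b,\omega)=\varphi\bigl((a,x_2,\dots,x_m),(b,x_2-1,\dots,x_m-1),w\bigr).$$

The system is $\psi(a,\mu a-s,\omega)=0$. Let $\mathcal C=\{(a,b):a,b\ge0,\ ab=0\}$. By R1 and Lemma 1, $\psi$ has exactly one zero $\Xi(c)$ above each $c\in\mathcal C$. Translate $\omega$ so that $\Xi(0)=0$.

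The line of slope $\mu>0$ through $(a,b)$ meets $\mathcal C$ at

$$\pi_\mu(a,b)=\bigl((\mu a-b)_+/\mu,\ (\mu a-b)_-\bigr).$$

For $\xi=(a,b,\omega)$ near $0$, Property R3 gives

$$\|\xi-\Xi(\pi_\mu(a,b))\|\le C_\mu\|\psi(\xi)\|^\alpha. \tag{11}$$

*Step 2: an analytic curve of approximate roots.* Let $T$ be the Taylor polynomial of $\psi$ of degree $k-1$ at $0$. For $\eta\in\mathbb R^N$, set $P(\xi)=T(\xi)-(a-b)^k\eta$. Then

$$\psi(\xi)-P(\xi)=O(\|\xi\|^k). \tag{12}$$

Write $\psi_s(z)=\psi(a,a-s,\omega)$ with $z=(a,\omega)$, and define $P_s$ in the same way.

The pairs $(s,\eta)$ with $s\ne0$ for which $P_s$ has a singular zero form a semialgebraic set. By Sard's theorem, its section at each fixed $s$ has measure zero. By Fubini's theorem we can fix $\eta$ so that the exceptional $s$ form a null set. This set is semialgebraic, hence finite. So all zeros of $P_s$ are nonsingular for small $s\ne0$.

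Property R3 gives $\|\psi_0(z)\|\ge c_0\|z\|^{1/\alpha}$ near $0$, with $c_0>0$. Since $1/\alpha<k$, there is a closed ball $B$ centered at $0$ such that

$$\|P_0-\psi_0\|<\|\psi_0\|\quad\text{on }B\setminus\{0\}.$$

Thus $P_0$ has no other zero in $B$, and the zeros of $P_s$ in $B$ tend to $0$ with $s$. Moreover, $P_s$ and $\psi_s$ have the same Brouwer degree on $B$ for small $s$.

For small $s\ne0$, the map $\psi_s$ has exactly one zero in $B$, and this zero is nonsingular. The degree is therefore $\pm1$. It follows that $P_s$ has a finite, odd number of zeros in $B$.

Near the origin, the zero set of $P$ is thus one-dimensional. Apply the branch lemma to the Zariski closure of this local piece. The function $s=a-b$ vanishes identically on no branch. A branch on which it has even order contributes zero or two points for each small $s\ne0$. Hence there is a branch

$$\xi(t)=(a(t),b(t),\omega(t)),\qquad\xi(0)=0,$$

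on which $a(t)-b(t)$ has odd order. By (11), (12) and $\alpha k>1$, for each fixed $\mu$ we have

$$\|\xi(t)-\Xi(\pi_\mu(a(t),b(t)))\|=o(\|\xi(t)\|). \tag{13}$$

*Step 3: comparison of two objectives.* Write $(a(t),b(t))=t^d(p+o(1))$ with $p\in\mathbb R^2\setminus\{0\}$. We may assume that $p\notin\mathcal C$. Indeed, if $p\in\mathcal C$, its two components differ, so $d$ is the order of $a-b$ and is odd. Replacing $t$ by $-t$ then replaces $p$ by $-p\notin\mathcal C$.

Since $p\notin\mathcal C$, the points $\pi_\mu(p)$ are different for different $\mu$. Two of them lie on the same open half-axis. Thus

$$\pi_{\mu'}(p)=\theta\,\pi_\mu(p)\ne0$$

for some $\mu,\mu'>0$ and some $\theta>0$ with $\theta\ne1$.

Both maps $\pi_\mu,\pi_{\mu'}$ are continuous and positively homogeneous, with values in $\mathcal C$. By the intermediate value theorem, for each small $t>0$ there is $t'>0$ such that

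$$\pi_\mu(a(t'),b(t'))=\pi_{\mu'}(a(t),b(t)),\qquad t'/t\to\theta^{1/d}.$$

By (13), the points $\xi(t')$ and $\xi(t)$ approximate the same zero of $\psi$ with relative error tending to $0$. Hence $\|\xi(t')\|/\|\xi(t)\|\to1$.

On the other hand, $\xi$ is analytic and vanishes to some finite order $\nu\ge1$. The same ratio therefore tends to $\theta^{\nu/d}\ne1$. This contradiction proves the theorem. ■

## 6 Extremal examples

In this section $\varepsilon$ denotes the norm of the residual. All estimates concern problem (5) and are uniform on bounded sets of $(q,z)$. Two observations shorten the verifications.

First, $x_i\mapsto\min(x_i,M_{ii}x_i-q_i)$ has slope at least $\min(1,M_{ii})$ and vanishes at $x_i^*$. Hence

$$\|(x,\lambda)-(x^*,\lambda^*)\|\le C\bigl(\|\nabla_xL(x,\lambda)\|+\|\min(G(x),\lambda)\|\bigr), \tag{14}$$

with $C$ depending only on $M$.

Second, consider any problem (1) under A1–A3. In each example below, a vector in the kernel of the Jacobian at a root satisfies $\nabla g_i^T\Delta x=0$ for active $i$ and $\Delta\lambda_i=0$ for inactive $i$. Multiplying the linearized stationarity equation by $\Delta x^T$ gives $\Delta x=0$ by A3. Then $\Delta\lambda=0$ by A1. To prove full column rank, it remains only to check the auxiliary variables.

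**Example 1 (Moraru's power functions).** System (3) with (4), $k\ge2$, is square and $C^{k-1,1}$. It has one root and satisfies R1. Under A2 one of $u'(y_i),v'(y_i)$ is nonzero, so R2 holds.

Since $\min(u,v)=0$, (14) bounds the error in $(x,\lambda)$ by $O(\varepsilon)$. Therefore

$$y_i|y_i|^{k-1}=u(y_i)-v(y_i)=x_i^*-\lambda_i^*+O(\varepsilon).$$

The inverse of $y\mapsto y|y|^{k-1}$ is Hölder continuous with exponent $1/k$. So R3 holds with $\alpha=1/k$, and Theorem 3 is sharp.

**Example 2 (flat functions).** In (3), take $u(y)=ye^{-1/y}$ for $y>0$, $u(y)=0$ for $y\le0$, and $v(y)=u(-y)$. This system is $C^\infty$, has one root, and satisfies R1 and R2. Thus Theorem 1(i) needs the error bound, and Theorem 2(a) does not extend to $C^\infty$ systems.

**Example 3 (squared variables).** Put $\lambda_i=\tau_i^2$ and consider

$$\nabla_xL(x,\lambda)=0,\qquad g_i(x)=\sigma_i^2,\quad\sigma_i\tau_i=0,\quad i=1,\dots,m. \tag{15}$$

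This reformulation is square and polynomial, and it satisfies R1. Under A2 exactly one of $\sigma_i,\tau_i$ is nonzero. Its increment vanishes when $\Delta x$ and $\Delta\lambda$ do, and the product equation then makes the other increment vanish. This proves R2.

Since $\min(\sigma_i^2,\tau_i^2)\le|\sigma_i\tau_i|$, the error in $(x,\lambda)$ is $O(\varepsilon)$ by (14). Consequently

$$|\sigma_i|=\sqrt{x_i^*}+O(\varepsilon^{1/2}),\qquad|\tau_i|=\sqrt{\lambda_i^*}+O(\varepsilon^{1/2}), \tag{16}$$

and R3 holds with $\alpha=1/2$.

For $M=I$ and $q_i\ne0$, the complex values of $(\sigma_i,\tau_i)$ are $(\pm\sqrt{q_i},0)$ and $(0,\pm\sqrt{-q_i})$. Under A2 there are thus exactly $4^m$ complex roots, of which $2^m$ are real. The counts in Theorems 1 and 2 are sharp.

**Example 4 (one extra equation).** Fix $k\ge3$, and let $J$ be the least integer with $\kappa:=(3/2)^J>k$. Write $y_{i0}$ for $\sigma_i+\tau_i$. Introduce unknowns $y_{i1},\dots,y_{iJ}$, and add to (15) the equations

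$$y_{ij}^2=y_{i,j-1}^3,\qquad i=1,\dots,m,\quad j=1,\dots,J, \tag{17}$$

$$\sum_{i=1}^m\bigl((y_{i0})_+^{\kappa}-y_{iJ}\bigr)=0. \tag{18}$$

Each equation in (17) fixes one sign and creates a free sign in a variable that vanishes to higher order. After $J$ stages, the order is high enough for a $C^k$ equation to fix the remaining signs.

**Theorem 4.** *The reformulation (15), (17), (18) is $C^k$. It has $n+(J+2)m=n+O(m\log k)$ unknowns and one more equation than unknowns. For every problem (1), its roots correspond one-to-one to the KKT pairs, and its Jacobian at a root has full column rank under A1–A3. On problems (5), it satisfies R1–R3 with $\alpha=1/3$, and the error in $(x,\lambda)$ is $O(\varepsilon)$. The constant in R3 may depend on $k$.*

**Proof.** Smoothness follows from $\kappa>k$.

At a root, (17) gives $y_{ij}\ge0$ for $0\le j<J$. Since $\sigma_i\tau_i=0$, we get $\sigma_i=\sqrt{g_i(x)}$ and $\tau_i=\sqrt{\lambda_i}$. Moreover,

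$$y_{ij}=y_{i0}^{(3/2)^j}\quad(j<J),\qquad|y_{iJ}|=y_{i0}^\kappa .$$

Every term in (18) is then nonnegative, so $y_{iJ}=y_{i0}^\kappa$. Conversely, these formulas give a root for each KKT pair. This proves the correspondence and R1.

Under A2 all $y_{ij}$ are positive. The equations (17) are therefore triangular in the new unknowns, with nonzero diagonal. Full column rank follows from Example 3.

It remains to prove the error bound. Denote the root by a star. Example 3 gives (16) and the estimate for $(x,\lambda)$. From (17),

$$y_{ij}\ge-\varepsilon^{1/3}\quad(0\le j<J),\qquad\bigl|y_{ij}^2-(y_{i,j-1})_+^3\bigr|\le2\varepsilon\quad(1\le j\le J). \tag{19}$$

One of $|\sigma_i|,|\tau_i|$ is at most $\varepsilon^{1/2}$. Together with (19) for $j=0$, this gives $\sigma_i,\tau_i\ge-\varepsilon^{1/3}-\varepsilon^{1/2}$. By (16), the errors in $\sigma_i$, $\tau_i$ and $y_{i0}$ are $O(\varepsilon^{1/3})$.

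The second estimate in (19) gives

$$|y_{ij}|=(y_{i,j-1})_+^{3/2}+O(\varepsilon^{1/2}).$$

The first gives $y_{ij}=|y_{ij}|+O(\varepsilon^{1/3})$ for $j<J$. The function $t\mapsto t_+^{3/2}$ is Lipschitz on bounded sets, so the exponent does not deteriorate from one stage to the next. By induction,

$$y_{ij}=y_{ij}^*+O(\varepsilon^{1/3})\quad(j<J),\qquad|y_{iJ}|=y_{iJ}^*+O(\varepsilon^{1/3}).$$

We also have $(y_{i0})_+^\kappa=y_{iJ}^*+O(\varepsilon^{1/3})$. Equation (18) now yields

$$\sum_i\bigl(|y_{iJ}|-y_{iJ}\bigr)=O(\varepsilon^{1/3}).$$

All terms are nonnegative, so $y_{iJ}=y_{iJ}^*+O(\varepsilon^{1/3})$ for every $i$. ■

By Theorem 1(ii), no $C^{2,1}$ reformulation with one root that satisfies R1–R3 has a larger exponent.

## 7 Conclusion

Within the class defined by R1 and R2, Moraru's power functions give the best error bound exponent for a square system with one root, at every finite order of smoothness. No choice of auxiliary variables improves it. One additional equation raises the exponent from $1/k$ to the optimal value $1/3$ for every $k>3$. Analyticity forces $2^m$ roots on some instances. Infinite smoothness together with R3 forces them on all strictly complementary instances of (5).

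For square $C^{k-1,1}$ systems with $1/k<\alpha\le1/3$, Theorem 3 excludes uniqueness of the root but gives no exponential count. Whether such systems must also have $2^m$ roots is left open.
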